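# Exact distribution theory for shrinkage linear discriminant analysis with an arbitrary covariance matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the classification of an observation into one of two normal populations with a common covariance matrix, when a positive definite matrix $T$ is added to the pooled scatter matrix. For nonrandom $T$, we express the expected probability of misclassification (EPMC) exactly as a fourfold integral of an explicit function. The formula holds for all sample sizes, dimensions, means and positive definite covariance matrices. Two more integrations cover a ridge parameter which depends on the trace of the sample covariance matrix. For nonrandom $T$, we also obtain the density of the coefficient vector given the sample means in closed form, and an exact weighted representation by one scalar and one normal vector. Omitting the weight costs at most $C/\sigma$ in total variation, where $C$ is an absolute constant and $\sigma^2$ is an effective number of degrees of freedom. For the modified linear discriminant analysis with estimated Ledoit–Wolf coefficients, we obtain an approximation rather than an exact formula. Its error is $O(\sqrt p/n)$ in total variation when $p\ge n$, the normalized spectrum is bounded, and the covariance matrix is not nearly spherical.

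2020 *Mathematics Subject Classification*. Primary 62H30, 62H10; Secondary 62E15.

*Key words and phrases*. exact distribution, expected probability of misclassification, ridge estimator, stochastic representation.

## 1. Introduction

Suppose that a $p\times1$ observation $x$ is to be assigned to one of the populations $\Pi_i:N_p(\mu_i,\Sigma)$, $i=1,2$, where $\Sigma$ is positive definite. Independent samples of sizes $N_1$ and $N_2$ give the means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S$. Put $N=N_1+N_2$ and $n=N-2\ge1$. For a positive definite matrix $T$ and a cut-off point $c$, shrinkage linear discriminant analysis is the rule

$$w=(nS+T)^{-1}(\bar x_1-\bar x_2),\qquad W=w'\Big\{x-\frac12(\bar x_1+\bar x_2)\Big\}>c\ \Rightarrow\ x\in\Pi_1. \tag{1}$$

Its expected probability of misclassification (EPMC) is $e(2|1)=\Pr(W\le c\mid x\in\Pi_1)$. The other error rate follows by exchanging the groups and replacing $c$ by $-c$.

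The usual choice is $T=\tau I$. In Friedman [6] and Srivastava and Kubokawa [19], $\tau$ is a multiple of $\operatorname{tr}S$. The modified linear discriminant analysis (MLDA) of Hyodo et al. [9], which is based on Ledoit and Wolf [11], uses $c=0$ and

$$\hat\tau=\psi(\hat a_1,\hat a_2),\qquad \psi(x_1,x_2)=\frac{x_1(x_2+px_1^2)}{x_2-x_1^2}. \tag{2}$$

Here, the unbiased estimators of $a_i=\operatorname{tr}\Sigma^i/p$ are

$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)}\Big\{\frac{\operatorname{tr}S^2}{p}-\frac{(\operatorname{tr}S)^2}{np}\Big\}.$$

When $T=0$ and $p\le n$, the exact distribution theory is classical; see Sitgreaves [16], Bowker [2] and, for the coefficient vector, Bodnar et al. [1]. It rests on affine invariance, which is lost when $T\neq0$. The shrinkage rule has therefore been studied through approximations. Hyodo et al. [9], noting the difficulty of an explicit expression, derived a limiting value of the EPMC when $n\asymp p^\gamma$, $1/2<\gamma<1$, and left error bounds as an open problem. Kubokawa et al. [10] gave an asymptotic expansion. Dobriban and Wager [5] and Wang and Jiang [20] found the limit when $p/n$ converges. For ridge regression, Cheng and Montanari [3] gave non-asymptotic approximations of bias and variance, and Han and Xu [8] approximated the estimator by a normal vector in terms of Lipschitz test functions.

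In this paper, we show that an exact theory exists without invariance. For nonrandom $T$, the $p\times p$ Wishart matrix in (1) can be exchanged for a $2\times2$ one, so that the EPMC is an integral whose dimension does not depend on $n$ or $p$. Moreover, $w$ has an explicit conditional density and a representation of Bowker's type. This yields an approximation of the whole vector $w$ in total variation, with an absolute constant. To our knowledge, these results are new for general $\Sigma$.

Several of our tools have precedents. Recher et al. [15] used supersymmetry to reduce the eigenvalue density of a correlated real Wishart matrix to a twofold integral, and Lemma 1 is an elementary relative of that reduction. The mean determinant in Lemma A.1 appears in Marcus et al. [12]. Dereziński et al. [4] obtained exact risks for a design reweighted by a determinant. Lemma 2 is a formula of Kac–Rice type, as used for estimators by Skovgaard [17]. Panahi [13] gave an identity in law between a perturbed Gaussian system and a vector surrogate.

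Section 2 gives the exact EPMC, and Section 3 gives the exact distribution of $w$. In Section 4, we bound the error of a simplified representation. Section 5 treats estimated ridge parameters such as (2), under additional conditions. Section 6 contains the conclusions. The longer proofs are in the Appendix.

## 2. Exact expression of EPMC

Unless otherwise stated, $T$ is nonrandom. Choose a matrix $L$ with $L\Sigma L'=I$ and $LTL'=K=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$. Set

$$A=nLSL',\qquad M=A+K,\qquad b=L(\bar x_1-\bar x_2),\qquad m=(m_1,\dots,m_p)'=L(\mu_1-\mu_2).$$

Then $A\sim W_p(n,I)$ is independent of $(\bar x_1,\bar x_2,x)$, and $w=L'M^{-1}b$. For a polynomial $J(t)$, define

$$\mathcal E_kJ=\Big(1+\frac d{dt}\Big)^kJ(t)\Big|_{t=0}.$$

Thus $\mathcal E_k$ replaces $t^j$ by $k(k-1)\cdots(k-j+1)$. For an index set $\mathcal I$ with at most two elements, put

$$q_{\mathcal I}=\mathcal E_n\prod_{l\notin\mathcal I}(1+t/\kappa_l).$$

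These are finite sums of elementary symmetric functions.

**Lemma 1.** *Given $M$, let the two columns of the $p\times2$ matrix $Y=(y_1,\dots,y_p)'$ be independent $N_p(0,M^{-1})$. Then the unconditional density of $Y$ is*

$$\Big\{q_\emptyset+\sum_jq_j|y_j|^2+\sum_{j<k}q_{jk}\det(y_j,y_k)^2\Big\}\,E\Big[\prod_{j=1}^p\frac{\kappa_j}{2\pi}e^{-y_j'(\kappa_jI+\Omega)y_j/2}\Big], \tag{3}$$

*where $\Omega\sim W_2(n+2,I)$.*

*Proof.* Since there are two columns, the density is

$$(2\pi)^{-p}E\big[\det M\,\exp(-\operatorname{tr}Y'MY/2)\big],$$

with the first power of the determinant. Write $A=\sum_{i=1}^nz_iz_i'$ with independent $z_i\sim N_p(0,I)$. The factor $\exp(-\operatorname{tr}Y'AY/2)$ changes the covariance matrix of each $z_i$ to $(I+YY')^{-1}$ and contributes $\det(I+Y'Y)^{-n/2}$. By Lemma A.1, the mean of $\det M$ under the new law is $\mathcal E_n$ applied to

$$\det\{K+t(I+YY')^{-1}\}=\frac{\det(K+tI)\,\det\{I+Y'(I+tK^{-1})^{-1}Y\}}{\det(I+Y'Y)}.$$

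By the Cauchy–Binet formula, $\mathcal E_n$ of the numerator is $\det K$ times the expression in braces in (3). Finally, $\det(I+Y'Y)^{-(n+2)/2}=E[\exp(-\operatorname{tr}\Omega Y'Y/2)]$. □

Let $U=-w'\{\mu_1-(\bar x_1+\bar x_2)/2\}$ and $V=w'\Sigma w$. The error rate conditional on the training samples is $\Phi((c+U)/\sqrt V)$. To obtain the joint law of $(U,V)$ together with the EPMC, we let $x\sim N_p(\mu_1,\nu\Sigma)$ with $\nu>0$. Then

$$E[e^{isW}]=E[\exp(-isU-\nu s^2V/2)].$$

For $s>0$, define

$$r=\Big(1+\frac{4\nu N_1N_2}{N}\Big)^{1/2},\qquad \gamma_\pm=\frac{rN\pm(N_1-N_2)}{2N_1N_2},$$

$$\Gamma=\begin{pmatrix}\gamma_+&0\\0&-\gamma_-\end{pmatrix},\qquad \ell=\sqrt{\frac{s}{4r}}\begin{pmatrix}e^{i\pi/4}(r+1)\\ e^{-i\pi/4}(r-1)\end{pmatrix}.$$

A calculation of covariances shows that

$$f_\pm=\frac{rb\pm L(2x-\bar x_1-\bar x_2)}{2\sqrt r}\sim N_p\Big(\frac{r\pm1}{2\sqrt r}\,m,\ \gamma_\pm I\Big)$$

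are independent. In addition, $2W=f_+'M^{-1}f_+-f_-'M^{-1}f_-$.

Fix $M$, and let $f\sim N_p(f_0,\gamma I)$, $y\sim N_p(0,M^{-1})$ and $z^2=\pm is$. Then

$$E[\exp(z^2f'M^{-1}f/2)]=E[\exp(zf_0'y+z^2\gamma|y|^2/2)].$$

Indeed, after diagonalizing $M$, both sides are seen to equal

$$\det(I-z^2\gamma M^{-1})^{-1/2}\exp\{z^2f_0'(M-z^2\gamma I)^{-1}f_0/2\}, \tag{4}$$

where the principal root is taken for each eigenvalue. Applying this to $f_+$ and $f_-$, we get

$$E[e^{isW}]=E\Big[\prod_j\exp\big(m_j\ell'y_j+is\,y_j'\Gamma y_j/2\big)\Big]. \tag{5}$$

Here and below, a prime denotes transposition without conjugation.

We now insert (3) into (5). Fubini's theorem applies because $\kappa_j>0$. For fixed $\Omega$, the integral over $y_j$ is a bivariate normal integral. Put

$$B_j=(\kappa_jI+\Omega-is\Gamma)^{-1},\qquad G_j=B_j+m_j^2B_j\ell\ell'B_j.$$

The integral equals $\kappa_j(\det B_j)^{1/2}\exp(m_j^2\ell'B_j\ell/2)$, with the principal root, and a factor $y_jy_j'$ in the integrand becomes $G_j$. Since $\det(y_j,y_k)^2=|y_j|^2|y_k|^2-(y_j'y_k)^2$, the right-hand side of (5) is

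$$\begin{aligned}\varphi(s,\nu)=E\Big[&\Big\{q_\emptyset+\sum_jq_j\operatorname{tr}G_j+\sum_{j<k}q_{jk}\big(\operatorname{tr}G_j\operatorname{tr}G_k-\operatorname{tr}G_jG_k\big)\Big\}\\&\times\prod_{j=1}^p\kappa_j(\det B_j)^{1/2}\exp(m_j^2\ell'B_j\ell/2)\Big].\end{aligned}\tag{6}$$

The expectation is over the three entries of $\Omega\sim W_2(n+2,I)$. Its integrand is bounded for each $s$, because $\|B_j\|\le1/\kappa_j$.

The law of $W$ is continuous and $E|W|<\infty$. Also, (4) gives $|\varphi(s,\nu)|\le E\|M\|/(s\sqrt{\gamma_+\gamma_-})$. Hence the inversion integral of Gil-Pelaez [7] converges absolutely, and we have the following theorem.

**THEOREM 1.** *Let $n\ge1$, $p\ge1$, $\mu_1$ and $\mu_2$ be arbitrary, and let $\Sigma$ and $T$ be nonrandom and positive definite. Then*

$$e(2|1)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-isc}\varphi(s,1)\}\,\frac{ds}{s}. \tag{7}$$

*Moreover, $E[\exp(-isU-\nu s^2V/2)]=\varphi(s,\nu)$ for all $s,\nu>0$. This determines the law of $(U,V)$, and hence that of the conditional error rate.*

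Next, let $T=\tau I$, and let $\lambda_j$ be the eigenvalues of $\Sigma$, so that $\kappa_j=\tau/\lambda_j$. For real $\xi$, put $\epsilon_j=(1-2i\xi\lambda_j)^{-1}$. Define $\varphi_\tau(s;\xi)$ as $\prod_j\epsilon_j^{n/2}$ times (6) at $\nu=1$, after replacing $\Omega$ by $\epsilon_j\Omega$ in $B_j$ and replacing $q_{\mathcal I}$ by

$$\prod_{j\in\mathcal I}\epsilon_j\cdot\mathcal E_n\prod_{l\notin\mathcal I}(1+t\epsilon_l/\kappa_l).$$

**Corollary 1.** *Let $T=\tau(\operatorname{tr}nS)I$ for a positive measurable function $\tau(\cdot)$. Then (7) holds as an improper integral, with $\varphi(s,1)$ replaced by*

$$\int_0^\infty\Big\{\lim_{k\to\infty}\frac1{2\pi}\int_{-k}^ke^{-i\xi y}\varphi_{\tau(y)}(s;\xi)\,d\xi\Big\}dy.$$

*Proof.* First, fix a constant $\tau$. We claim that $\varphi_\tau(s;\xi)=E[\exp(isW+i\xi\operatorname{tr}nS)]$. We have $\operatorname{tr}nS=\sum_j\lambda_jA_{jj}$. When $i\xi$ is real and negative, the second exponential contributes $\prod_j\epsilon_j^{n/2}$ and changes the law of $A$ to $W_p(n,\operatorname{diag}(\epsilon_j))$. The rows $\epsilon_j^{1/2}y_j$ then have the density (3) with $\kappa_j/\epsilon_j$ in place of $\kappa_j$, which proves the claim for such $\xi$. It extends to $\operatorname{Re}(i\xi)\le0$ by analyticity and continuity, since $\operatorname{Re}\epsilon_j>0$ keeps $\|B_j\|\le1/\kappa_j$.

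Thus $\varphi_\tau(s;\cdot)$ is the Fourier transform of $E[e^{isW}\mid\operatorname{tr}nS=y]$ multiplied by the density of $\operatorname{tr}nS$. By polar coordinates, this product is smooth for $y>0$, so Fourier inversion holds at every such $y$. Put $\tau=\tau(y)$ and integrate over $y$. □

## 3. Exact distribution of the coefficient vector

In this section, we fix $b\ne0$ and study $\hat v=M^{-1}b$. For $v\in\mathbb R^p$, write $h=b-Kv$, and let $\mathcal O=\{v:v'h>0\}$. On this open ellipsoid, define

$$\beta=(v'h)^{1/2},\qquad H=\frac{hh'}{\beta^2},\qquad P_v=I-\frac{vv'}{|v|^2},\qquad J_v(t)=\det(K+H+tP_v),$$

$$f(h|v)=\frac{\sqrt{2\pi}}{2^{n/2}\Gamma(n/2)}\,\frac{\beta^{n-p-1}}{|v|^{n-1}}\,\phi_p(h/\beta). \tag{8}$$

Here, $\phi_p$ is the density of $N_p(0,I)$ and $\Gamma(\cdot)$ is the gamma function.

**Lemma 2.** *For every measurable $\chi\ge0$, it holds that*

$$E[\chi(A)]=\int_{\mathcal O}f(h|v)\,E[\det(K+H+A_v)\,\chi(H+A_v)]\,dv,$$

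*where $A_v\sim W_p(n-1,P_v)$.*

The proof is in the Appendix. Note that $(K+H+A_v)v=b$. Taking $\chi$ to be a function of $\hat v$ and using Lemma A.1, we see that $\hat v$ has the density $f(h|v)\,\mathcal E_{n-1}J_v$.

We turn this density into a representation. Let $g\sim N_p(0,I)$, and let $\alpha>0$ be independent of $g$ with density

$$\frac{\alpha^{n-1}e^{-\alpha}}{c_n\det(K+\alpha I)},$$

where $c_n$ is the normalizing constant. Put

$$R=(K+\alpha I)^{-1},\quad D=\alpha R,\quad u=\frac{Rb}{|Rb|},\quad Q=\alpha+g'D(I-D)g,\quad \zeta=g'(I-2D)u.$$

Let $\rho$ be the positive root of $\rho^2+\zeta\rho=Q$, and define

$$v^\circ=Rb-\frac{|Rb|}{\rho}\,Dg. \tag{9}$$

Fix $\alpha$, and consider the map $v\mapsto g=(h-\alpha v)/\beta$ on $\mathcal O$. To invert it, write $v=R(b-\beta g)$ with an unknown $\beta=\alpha|Rb|/\rho>0$. Then

$$\tilde v:=\alpha v/\beta=\rho u-Dg,\qquad \tilde h:=h/\beta=\rho u+(I-D)g.$$

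The requirement $\beta^2=v'h$ reads $\tilde v'\tilde h=\alpha$, which is the equation $\rho^2+\zeta\rho=Q$. Hence the map is a bijection from $\mathcal O$ onto $\mathbb R^p$, and its inverse is (9).

Set

$$F_1=\alpha+\tilde h'D\tilde h,\qquad F_2=\tilde v'(I-D)\tilde v,\qquad F_3=\tilde v'D\tilde h.$$

Using $\tilde h-\tilde v=g$, we obtain

$$F_1-F_3=\rho\{\rho+g'(I-D)u\},\qquad F_2+F_3=\rho(\rho-g'Du),\qquad F_1+F_2=\rho^2+Q. \tag{10}$$

Since $2\beta\,d\beta=(h-Kv)'dv$, the absolute Jacobian of $v\mapsto g$ is

$$\frac{\det(K+\alpha I)}{\beta^p}\Big\{1+\frac{(h-Kv)'R(h-\alpha v)}{2\beta^2}\Big\}=\frac{\det(K+\alpha I)}{\beta^p}\,\frac{F_1+F_2}{2\alpha}. \tag{11}$$

On the other hand, for fixed $v$,

$$e^{-\alpha}\phi_p(g)=\phi_p(h/\beta)\exp\{-\alpha^2|v|^2/(2\beta^2)\}.$$

A gamma integral and the duplication formula therefore give

$$f(h|v)=\int_0^\infty\frac{\alpha^{n-2}e^{-\alpha}}{(n-1)!}\,|\tilde v|^2\beta^{-p}\phi_p(g)\,d\alpha.$$

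Inserting this into the density of $\hat v$ and changing variables by (11), we get the following theorem.

**THEOREM 2.** *Let $n,p\ge1$, let $K$ be positive definite, and let $b\neq0$.*

(i) *The vector $\hat v=(A+K)^{-1}b$ has the density $f(h|v)\,\mathcal E_{n-1}J_v$ on $\mathcal O$.*

(ii) *For every measurable $\chi\ge0$, we have $E[\chi(\hat v)]=E[\omega\,\chi(v^\circ)]$, where*

$$\omega=\frac{2c_n}{(n-1)!}\,\frac{|\rho u-Dg|^2}{\rho^2+Q}\,\mathcal E_{n-1}J_{v^\circ}. \tag{12}$$

## 4. Accuracy of the unweighted representation

In this section, we examine the effect of omitting $\omega$. Let $t_0>0$ and $\sigma>0$ be defined by

$$t_0+\sum_j\frac{t_0}{\kappa_j+t_0}=n,\qquad \sigma^2=n-\sum_j\Big(\frac{t_0}{\kappa_j+t_0}\Big)^2.$$

The number $\sigma^2$ takes over the role of $n-p$ in the classical theory. Since $\sigma^2\ge t_0$,

$$\sigma^2\ge\max\Big\{n-p,\ \frac{n}{1+\operatorname{tr}T^{-1}\Sigma}\Big\}.$$

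For the Ledoit–Wolf value $T=\psi(a_1,a_2)I$ with $a_2>a_1^2$, this gives $\sigma^2\ge na_1^2/a_2$ in every dimension. In this section and in the proof of Lemma 3, $C$ denotes an absolute constant and $\|\cdot\|_q$ denotes the $L^q$ norm.

**Lemma 3.** *For $2\le q\le\sigma^2/C$, it holds that $\|\omega-1\|_q\le C\sqrt q/\sigma$.*

The proof is in the Appendix. The bound does not depend on $b$, so it remains valid when $b$ is random.

Take $(\alpha,g)$ independent of $(\bar x_1,\bar x_2,x)$, and put $w^\circ=L'v^\circ$. For a Borel set $\mathcal B$, let

$$P=\Pr\{(w,\bar x_1,\bar x_2,x)\in\mathcal B\},\qquad P^\circ=\Pr\{(w^\circ,\bar x_1,\bar x_2,x)\in\mathcal B\}.$$

By Theorem 2 and Hölder's inequality, $|P-P^\circ|\le\|\omega-1\|_q(P^\circ)^{1-1/q}$. The choices $q=2$ and $q=2+\log(1/P^\circ)$ give the next theorem. Its first assertion is trivial when $\sigma$ is bounded.

**THEOREM 3.** *There is an absolute constant $C$ such that, under the assumptions of Theorem 1, the following statements hold for every $\mathcal B$.*

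(i) $|P-P^\circ|\le C/\sigma$.

(ii) *If $2+\log(1/P^\circ)\le\sigma^2/C$, then*

$$\Big|\frac P{P^\circ}-1\Big|\le\frac{C\sqrt{2+\log(1/P^\circ)}}{\sigma}.$$

*Both statements also hold conditionally on $(\bar x_1,\bar x_2,x)$ whenever $\bar x_1\ne\bar x_2$.*

Part (ii) remains informative when the EPMC is very small. For example, let $p\ge n$, $\sigma^2\asymp n$ and $\sqrt p/n\to0$. Then probabilities of size $\exp\{-O(p/n)\}$, the size which occurs in [9], are approximated with relative error $O(\sqrt p/n)$.

The order in (i) cannot be improved for (9). Let $K\to0$ with $p<n$, so that $\sigma^2\to n-p$. In the limit, $|b|^2/b'v^\circ=\rho^2$, and $(\rho,\bar\rho)=(\rho,\alpha/\rho)$ has a density proportional to

$$(\rho\bar\rho)^{n-p-1}(\rho+\bar\rho)e^{-(\rho^2+\bar\rho^2)/2}.$$

Hence $\rho^2$ is an equal mixture of $\chi^2_{n-p}$ and $\chi^2_{n-p+1}$. The classical law of $|b|^2/b'\hat v$ is $\chi^2_{n-p+1}$, and the distance between the two is of order $(n-p)^{-1/2}$.

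Theorems 2 and 3 also apply to ridge regression. Let $z_i=(x_i',y_i)'$ be independent copies of a nondegenerate centered normal vector. The last column of $\{\sum_iz_iz_i'+\operatorname{diag}(T,1)\}^{-1}$ is proportional to $(-\hat\beta',1)'$, where $\hat\beta$ is the ridge estimator with penalty matrix $T$.

## 5. Approximation for MLDA

We now allow $\hat\tau=\psi(\hat a_1,\hat a_2)$, where the measurable function $\psi$ may depend on $n$ and $p$. For a constant $C_0\ge1$, we assume the following:

B1: $p\ge n\ge2$, and the largest eigenvalue of $\Sigma$ is at most $C_0a_1$.

B2: $\tau=\psi(a_1,a_2)>0$. On the rectangle $|x_i/a_i-1|\le1/C_0$, $i=1,2$, the function $\psi$ is continuously differentiable and $|a_i\,\partial\psi/\partial x_i|\le C_0\tau$.

The function (2) satisfies B2 when $a_2/a_1^2$ is bounded away from 1. Let $w$ be the vector in (1) with $T=\tau I$, and put

$$w^*=(\hat\tau/\tau)(nS+\hat\tau I)^{-1}(\bar x_1-\bar x_2).$$

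If $\hat\tau$ is not positive, $w^*$ may be defined arbitrarily. The scalar factor does not affect the rule with $c=0$.

The idea is to absorb a change of the ridge parameter into a rank one change of $A$. Let $H$ be evaluated at $v=\hat v$, so that $H=A\hat v\hat v'A/\hat v'A\hat v$ and $0\preceq H\preceq A$. For $\theta>0$, define

$$A^{(\theta)}=A+(\theta-1)H,\qquad \Lambda_\theta=\theta^{(n-p-1)/2}e^{-(\theta-1)\operatorname{tr}H/2}\,\frac{\det(\theta K+A^{(\theta)})}{\det(K+A)}.$$

Apply Lemma 2 to $(K,b)$ and to $(\theta K,\theta b)$. The set $\mathcal O$ is the same in both cases, while $h$ and $H$ are multiplied by $\theta$. Comparing the two formulas by (8), we get

$$E[\chi(A)]=E[\Lambda_\theta\,\chi(A^{(\theta)})],\qquad (K+A^{(\theta)}/\theta)^{-1}b=\hat v. \tag{13}$$

This identity leads to the following lemma, which is proved in the Appendix.

**Lemma 4.** *Assume* B1 *and* B2, *and write $w^*=L'v^*$. For each fixed $b\neq0$, the total variation distance between the laws of $v^*$ and $\hat v$ is at most $C\sqrt p/n$, where $C$ depends only on $C_0$.*

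We integrate over the sample means and use Theorems 1 and 3. For the function (2), B1 gives $\sigma^2\ge n/C_0$, and so $1/\sigma\le\sqrt{C_0p}/n$. Thus we obtain the following theorem.

**THEOREM 4.** *Assume* B1 *and* B2. *The laws of $(w^*,\bar x_1,\bar x_2,x)$ and $(w,\bar x_1,\bar x_2,x)$ differ by at most $C\sqrt p/n$ in total variation, where $C$ depends only on $C_0$. For MLDA, the same bound holds with $w^\circ$ in place of $w$. In particular, the EPMC of MLDA differs from (7), evaluated at $T=\tau I$ and $c=0$, by at most $C\sqrt p/n$, uniformly in $\mu_1$ and $\mu_2$.*

When $n\asymp p^\gamma$, this bound tends to zero for $1/2<\gamma\le1$, which includes the range considered in [9].

## 6. Conclusions

For two normal populations with any common positive definite covariance matrix, we expressed the EPMC of the shrinkage rule by a fixed number of integrals. Four suffice for nonrandom $T$, and six when the ridge parameter depends on $\operatorname{tr}S$. For nonrandom $T$, we also found the exact law of the coefficient vector, and showed that the elementary representation (9) reproduces it within $C/\sigma$ in total variation.

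For MLDA itself, whose ridge parameter involves $\operatorname{tr}S^2$, we have not obtained an exact formula of fixed dimension. Theorem 4 bounds the absolute error only, so it does not give relative accuracy for an exponentially small EPMC. We have not studied the numerical quadrature of (7). Extensions to more than two groups and to unequal covariance matrices remain open.

## Appendix

We first collect three standard facts, and then prove Lemmas 2–4.

**Lemma A.1.** *If $z_1,\dots,z_k$ are independent and $E[z_iz_i']=\Psi$, then for every nonrandom $B$,*

$$E\Big[\det\Big(B+\sum_iz_iz_i'\Big)\Big]=\mathcal E_k\det(B+t\Psi).$$

*Proof.* Since $\det(B+zz')=\det B+z'\operatorname{adj}(B)z$, the case $k=1$ holds. The general case follows by induction; compare [12]. □

**Lemma A.2.** *Let $A\sim W_p(n,I)$, and fix $v\ne0$. Then $h=Av$ has the density (8) on $\{h:v'h>0\}$. The matrix $A-hh'/v'h$ is independent of $h$ and has the law $W_p(n-1,P_v)$.*

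*Proof.* Write $A=ZZ'$ with a standard normal $p\times n$ matrix $Z$. Then $Z'v$ and $P_vZ$ are independent. Rotate $\mathbb R^n$ so that $Z'v$ points along the first axis. This shows that $\beta^2/|v|^2\sim\chi_n^2$ and that $P_vh/\beta\sim N_p(0,P_v)$ independently. The remaining $n-1$ columns form $A-hh'/\beta^2$. Multiplying the two densities gives (8). □

**Lemma A.3.** *Let $X$ be a sum of independent Bernoulli variables and a Poisson variable, with mean $\mu$ and variance $s^2>0$. For an absolute constant $C$ and all integers $k$,*

$$|s\Pr(X=k)-\phi_1((k-\mu)/s)|\le C/s.$$

For Bernoulli sums, this is the local limit bound recorded in Pitman [14]. The Poisson summand is obtained by passing to the limit.

**Proof of Lemma 2.** Let $\chi$ be bounded and continuous, and let $\chi_1,\chi_2$ be continuous with compact support. The substitution $b=Mv$ gives

$$\int\chi_2(b)E[\chi_1(M^{-1}b)\chi(A)]\,db=\int\chi_1(v)E[\det M\,\chi(A)\chi_2(Kv+Av)]\,dv.$$

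Apply Lemma A.2 on the right. Since $\chi_2$ is arbitrary, for almost every $b$,

$$E[\chi_1(\hat v)\chi(A)]=\int_{\mathcal O}\chi_1(v)f(h|v)E[\det(K+H+A_v)\chi(H+A_v)]\,dv.$$

Both sides are continuous on the open set of those $b$ for which $\mathcal O$ contains the support of $\chi_1$. So the identity holds for every such $b$.

Now fix $b\ne0$. We have $\hat v'(b-K\hat v)=\hat v'A\hat v$. This vanishes only if $AK^{-1}b=0$, an event of probability zero. Hence $\hat v\in\mathcal O$ almost surely. Letting $\chi_1$ increase to the indicator of $\mathcal O$ proves the lemma for bounded continuous $\chi\ge0$, and therefore for measurable $\chi\ge0$. □

**Proof of Lemma 3.** We may assume that $\sigma$ exceeds a large absolute constant. Put

$$\Xi(t)=t+\sum_j\frac t{\kappa_j+t},\qquad \sigma^2(t)=t\,\Xi'(t)=t+\sum_j\frac{\kappa_jt}{(\kappa_j+t)^2}.$$

Then $\Xi(t_0)=n$ and $\sigma^2(t_0)=\sigma^2$. A termwise comparison gives

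$$e^{-|z|}\le\sigma^2(t_0e^z)/\sigma^2\le e^{|z|}. \tag{14}$$

First, we evaluate $\mathcal E_{n-1}J_v$ uniformly in $v$. We have $J_v(t)=J_v(0)\prod_j(1+tl_j)$, where $l_j\ge0$ are the eigenvalues of $(K+H)^{-1/2}P_v(K+H)^{-1/2}$. This matrix is $K^{-1}$ minus a nonnegative definite matrix of rank at most two. By interlacing, every increasing $\chi:[0,\infty)\to[0,1]$ satisfies

$$0\le\sum_j\chi(1/\kappa_j)-\sum_j\chi(l_j)\le2. \tag{15}$$

Let $X_v$ be the sum of a Poisson variable with mean $t_0$ and Bernoulli variables with means $t_0l_j/(1+t_0l_j)$, all independent. Apply (15) to $t_0l/(1+t_0l)$ and to its square. It follows that

$$|E[X_v]-(n-1)|\le1,\qquad |\operatorname{Var}X_v-\sigma^2|\le2.$$

The number $\mathcal E_{n-1}J_v/(n-1)!$ is the coefficient of $t^{n-1}$ in $e^tJ_v(t)$. Hence, by Lemma A.3,

$$\frac{\mathcal E_{n-1}J_v}{(n-1)!}=\frac{e^{t_0}J_v(t_0)}{t_0^{n-1}}\Pr(X_v=n-1)=\frac{e^{t_0}J_v(t_0)}{t_0^{n-1}\sqrt{2\pi}\,\sigma}\{1+O(\sigma^{-1})\}, \tag{16}$$

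with an absolute implied constant.

Secondly, we replace $t_0$ by $\alpha$. Put $z=\log(\alpha/t_0)$. By (15), the derivative of $\log\{tJ_v(t)/\det(K+tI)\}$ with respect to $\log t$ lies in $[-1,1]$. The determinant formula for a rank two perturbation gives

$$\frac{\alpha J_v(\alpha)}{\det(K+\alpha I)}=\frac{F_1F_2+F_3^2}{|\tilde v|^2}.$$

Moreover, $F_1>0$, $F_2\ge0$ and

$$F_1F_2+F_3^2=\frac{F_2(F_1-F_3)^2+F_1(F_2+F_3)^2}{F_1+F_2}.$$

By (10), this equals $\rho^2\rho_1^2$ for some $\rho_1\ge0$ with

$$|\rho_1-\rho|\le\eta:=|g'Du|+|g'(I-D)u|.$$

Combining these facts with (12) and (16), we find that $\omega$ is a nonrandom multiple of

$$\omega_0=\{1+O(\sigma^{-1})\}\,e^{\vartheta z}\,\frac{2\rho^2}{\rho^2+Q}\,\frac{\rho_1^2}{\sigma^2}, \tag{17}$$

where $\vartheta$ is random and $|\vartheta|\le1$.

Thirdly, we bound the factors of (17). Let $2\le q\le\sigma^2/12$. The logarithm of the density of $z$ has derivative $n-\Xi(t_0e^z)$. By (14), it lies below its maximum by at least $\sigma^2\min(z^2,|z|)/3$, and by at most $\sigma^2z^2$ when $|z|\le1$. Thus the density is at most $C\sigma\exp\{-\sigma^2\min(z^2,|z|)/3\}$. Integration over $|z|\le1$ and $|z|>1$ gives

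$$\|e^{|z|}-1\|_q\le C\sqrt q/\sigma. \tag{18}$$

Given $\alpha$, we have $Q-\sigma^2(\alpha)=\sum_jD_{jj}(1-D_{jj})(g_j^2-1)$. By Bernstein's inequality, its conditional $L^q$ norm is at most $C\{\sqrt q\,\sigma(\alpha)+q\}$. Also, $\eta$ is a sum of absolute values of two conditionally normal variables with variances at most one. With (14) and (18), we obtain

$$\|Q/\sigma^2-1\|_q+\|\eta/\sigma\|_q\le C\sqrt q/\sigma. \tag{19}$$

Since $|\rho-\sqrt Q|\le|\zeta|\le\eta$,

$$\Big|\frac{\rho_1}\sigma-1\Big|\le\Big|\frac Q{\sigma^2}-1\Big|+\frac{2\eta}\sigma.$$

Considering separately the cases $Q\ge\sigma^2/4$ and $Q<\sigma^2/4$, we also get

$$\Big|\frac{2\rho^2}{\rho^2+Q}-1\Big|=\frac{|\zeta|}{\sqrt{4Q+\zeta^2}}\le\frac\eta\sigma+2\Big|\frac Q{\sigma^2}-1\Big|.$$

Now (17)–(19) and Hölder's inequality yield $\|\omega_0-1\|_q\le C\sqrt q/\sigma$ for $2\le q\le\sigma^2/C$. Finally, $E[\omega]=1$ by Theorem 2. So $\omega=\omega_0/E[\omega_0]$, where $E[\omega_0]=1+O(\sigma^{-1})$. □

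**Proof of Lemma 4.** Here, constants depend only on $C_0$. By rescaling, we take $a_1=1$. Put $\varepsilon=\sqrt p/n$, so that $1/n\le\varepsilon^2$. We may assume that $\varepsilon$ is small. Regard $\hat\theta=\hat\tau/\tau$ as a function of $A$. When $\hat\theta>0$, we have $v^*=(K+A/\hat\theta)^{-1}b$.

Let $\Delta=|\hat a_1/a_1-1|+|\hat a_2/a_2-1|$. It is known that $\operatorname{Var}\hat a_1=2a_2/(np)$ and $\operatorname{Var}\hat a_2\le C\{a_2^2/n^2+a_4/(np)\}$; see Srivastava [18]. By B1, $E[\Delta^2]\le C/n^2$. Define

$$\mathcal G=\{\|A\|\le9p,\ \Delta\le1/(8C_0)\}.$$

The Gaussian bound $\Pr(\|A\|^{1/2}>\sqrt p+\sqrt n+t)\le e^{-t^2/2}$ and Chebyshev's inequality give $\Pr(\mathcal G^c)\le C\varepsilon$.

First, we find a value of $\theta$ which reproduces itself. On $\mathcal G$, consider the path $A^{(\theta)}$, $1/2\le\theta\le2$. The corresponding $S$ has norm at most $Cp/n$. Its derivative has rank one and norm at most $Cp/n$. Therefore the derivatives of $\hat a_1$ and $\hat a_2$ are at most $C\varepsilon^2$ in absolute value. The path stays in the rectangle of B2, and

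$$\Big|\frac d{d\theta}\hat\theta(A^{(\theta)})\Big|\le C_1\varepsilon^2\le\frac12,\qquad |\hat\theta(A)-1|\le C_0\Delta.$$

Hence $\hat\theta(A^{(\theta)})=\theta$ has a unique solution $\theta_*$ in $[1/2,2]$, and $|\theta_*-1|\le2C_0\Delta\le1/4$.

Secondly, we compare the two laws. Let $\chi_1\ge0$ be bounded and continuous, and let $k_\delta$ be the uniform density on $[-\delta,\delta]$. By (13),

$$E\Big[\int_{1/2}^2\chi_1\big((K+A/\theta)^{-1}b\big)k_\delta(\hat\theta(A)-\theta)\,d\theta\Big]=E\Big[\chi_1(\hat v)\int_{1/2}^2\Lambda_\theta\,k_\delta\big(\hat\theta(A^{(\theta)})-\theta\big)\,d\theta\Big].$$

As $\delta\to0$, the upper limit of the left-hand side is at most $E[\chi_1(v^*)]$. By Fatou's lemma, the lower limit of the right-hand side is at least $E[\chi_1(\hat v)\Lambda^*]$, where

$$\Lambda^*=1_{\mathcal G}\,\Lambda_{\theta_*}/(1+C_1\varepsilon^2).$$

This inequality between measures extends to Borel sets. Consequently, the total variation distance is at most $E[(1-\Lambda^*)_+]$.

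Finally, we bound $\Lambda^*$ from below. Let $\Upsilon$ be the derivative of $\log\Lambda_\theta$ at $\theta=1$. The polynomial $\det\{\theta(K+H)+A-H\}$ has nonnegative coefficients, so its logarithm is convex in $y=\log\theta$. On $\mathcal G$, we have $\operatorname{tr}H\le9p$, and thus

$$\log\Lambda_{e^y}\ge y\Upsilon-5py^2,\qquad |y|\le1. \tag{20}$$

By (13), $E[\Lambda_\theta]=1$ for every $\theta$. Taking $y=\pm p^{-1/2}$ in (20), we get $E[1_{\mathcal G}\exp(|\Upsilon|/\sqrt p)]\le2e^5$, and hence $E[1_{\mathcal G}\Upsilon^2]\le Cp$. Now take $y=\log\theta_*$, for which $|y|\le C\Delta$. Using $1-t\le-\log t$ and the Cauchy–Schwarz inequality, we obtain

$$E[(1-\Lambda^*)_+]\le\Pr(\mathcal G^c)+C\,E\big[1_{\mathcal G}(\Delta|\Upsilon|+p\Delta^2+\varepsilon^2)\big]\le C\varepsilon.\qquad\square$$

## References

[1] T. Bodnar, S. Mazur, E. Ngailo and N. Parolya, Discriminant analysis in small and large dimensions, Theory Probab. Math. Statist., **100** (2020), 21–41.

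[2] A. H. Bowker, A representation of Hotelling's $T^2$ and Anderson's classification statistic $W$ in terms of simple statistics, Studies in Item Analysis and Prediction (H. Solomon, Ed.), Stanford University Press, 1961.

[3] C. Cheng and A. Montanari, Dimension free ridge regression, Ann. Statist., **52** (2024), 2879–2912.

[4] M. Dereziński, F. Liang and M. W. Mahoney, Exact expressions for double descent and implicit regularization via surrogate random design, Adv. Neural Inf. Process. Syst., **33** (2020).

[5] E. Dobriban and S. Wager, High-dimensional asymptotics of prediction: ridge regression and classification, Ann. Statist., **46** (2018), 247–279.

[6] J. H. Friedman, Regularized discriminant analysis, J. Amer. Statist. Assoc., **84** (1989), 165–175.

[7] J. Gil-Pelaez, Note on the inversion theorem, Biometrika, **38** (1951), 481–482.

[8] Q. Han and X. Xu, The distribution of ridgeless least squares interpolators, arXiv:2307.02044 (2023).

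[9] M. Hyodo, T. Yamada, T. Himeno and T. Seo, A modified linear discriminant analysis for high-dimensional data, Hiroshima Math. J., **42** (2012), 209–231.

[10] T. Kubokawa, M. Hyodo and M. S. Srivastava, Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension, J. Multivariate Anal., **115** (2013), 496–515.

[11] O. Ledoit and M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal., **88** (2004), 365–411.

[12] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math., **182** (2015), 327–350.

[13] A. Panahi, A Gaussian comparison theorem for training dynamics in machine learning, preprint (2026).

[14] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, J. Combin. Theory Ser. A, **77** (1997), 279–303.

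[15] C. Recher, M. Kieburg, T. Guhr and M. R. Zirnbauer, Supersymmetry approach to Wishart correlation matrices: exact results, J. Stat. Phys., **148** (2012), 981–998.

[16] R. Sitgreaves, On the distribution of two random matrices used in classification procedures, Ann. Math. Statist., **23** (1952), 263–270.

[17] I. M. Skovgaard, On the density of minimum contrast estimators, Ann. Statist., **18** (1990), 779–789.

[18] M. S. Srivastava, Some tests concerning the covariance matrix in high dimensional data, J. Japan Statist. Soc., **35** (2005), 251–272.

[19] M. S. Srivastava and T. Kubokawa, Comparison of discrimination methods for high dimensional data, J. Japan Statist. Soc., **37** (2007), 123–134.

[20] C. Wang and B. Jiang, On the dimension effect of regularized linear discriminant analysis, Electron. J. Stat., **12** (2018), 2709–2742.
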